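# Reasoning About Causal Models With Uncountably Many Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Halpern and Peters [2022] axiomatized sixteen classes of *generalized structural-equations models* (GSEMs), using a countable language and a special inference rule. They conjectured that countability is unnecessary, and left open the axiomatization of *strong coherence*. We settle both questions. If the allowed interventions are closed under finite changes, then their sixteen classes and eight classes of strongly coherent GSEMs have sound and complete axiomatizations for languages of every cardinality. Modus ponens is the only rule, and events may be first-order formulas. For arbitrary sets of allowed interventions, we determine which of the 24 classes can always be axiomatized effectively: fourteen can, and ten cannot.

## 1 Introduction

A causal model of a system that runs in continuous time has a variable for every instant, and these variables typically take real values. Holding a quantity fixed over an interval is an intervention on uncountably many of them. Peters and Halpern [2021; 2025] introduced GSEMs to describe such systems. Unlike a structural-equations model (SEM), a GSEM has no equations. It directly specifies the possible outcomes of each allowed intervention.

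Axioms for finite SEMs were given by Galles and Pearl [1998] and Halpern [2000]. Ibeling and Icard [2019] treated acyclic models with countably many binary variables, and Barbero [2023] and Beckers [2024] treated finite models with nondeterministic laws. The closest work to ours is that of Halpern and Peters [2022], henceforth HP. Their Theorem 6.2 gives an axiom system for each combination of four properties of GSEMs: coherence, acyclicity, having at least one outcome, and having at most one outcome.

That theorem has several limitations. Its language names only countably many variables, values, and interventions, although HP believe that this restriction can be lifted. It does not cover strong coherence, the form of coherence that applies to infinite interventions, which HP pose as an open problem. It also relies on a rule, D2⁺, that becomes unsound once inequalities such as $X>2$ are allowed.

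We remove these limitations for *closed* signatures, where changing an allowed intervention at finitely many variables gives an allowed intervention. The signatures that Peters and Halpern use for differential equations are closed. For each of the 24 classes, we give a sound and complete system for the full language, whose only rule is modus ponens (Theorem 4.1). Events may use order, arithmetic, and quantifiers. It follows that strong coherence has the same logic as coherence, and that HP's conjecture holds for closed signatures.

We then consider arbitrary signatures. Our systems remain complete for fourteen classes (Theorem 5.1). One of these needs a cardinality assumption, which cannot be dropped (Theorem 5.4). For each of the other ten, there is a countable, effectively presented signature over which the valid formulas are not recursively enumerable (Theorem 5.2). Four of the ten are among HP's classes, so their theorem also needs an assumption on the signature.

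## 2 GSEMs: a review

A *signature* $\mathcal S=(\mathcal U,\mathcal V,\mathcal R,\mathcal I)$ consists of exogenous variables $\mathcal U$, endogenous variables $\mathcal V$, a nonempty range $\mathcal R(X)$ for each variable, and a set $\mathcal I$ of *allowed interventions*. All of these may have any cardinality.

An *assignment* is a function $v$ on $\mathcal V$ with $v(X)\in\mathcal R(X)$. An *intervention* is a partial function of the same kind. We view both as sets of pairs, so $I\subseteq v$ says that $v$ extends $I$. We use the following notation.

- $I;J$ and $v;J$ are the results of overwriting $I$ and $v$ by $J$.
- $I[Z]$ and $v[Z]$ are restrictions to a set $Z$ of variables. Sets of assignments are restricted elementwise.
- $I\approx J$ means that $I$ and $J$ differ, in value or in being defined, at only finitely many variables.

A GSEM maps each *context* $\mathbf u$ (a setting of $\mathcal U$) and each $I\in\mathcal I$ to a set $F(\mathbf u,I)$ of assignments extending $I$, called *outcomes*. Everything below concerns one context at a time, so we write $F(I)$. The models we construct use the same map in every context.

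In the language $\mathcal L(\mathcal S)$, an *event* is a Boolean combination of $\mathit{true}$ and formulas $X=x$. A *causal formula* is a Boolean combination of formulas $[I]\varphi$, where $I\in\mathcal I$ and $\varphi$ is an event. The formula $[I]\varphi$ holds if every outcome in $F(I)$ satisfies $\varphi$, and $\langle I\rangle\varphi$ abbreviates $\neg[I]\neg\varphi$. Every endogenous variable, value, and allowed intervention may be named.

We also consider richer languages. Let $\mathfrak A$ be a many-sorted first-order structure in which each range is a sort; several variables may share a sort. The events of $\mathcal L(\mathcal S,\mathfrak A)$ are the first-order formulas, with parameters from $\mathfrak A$, whose free variables are endogenous variables. If $\mathfrak A$ is the ordered field of reals, then $\exists z\,(z^2<X\wedge Y=z^3)$ is an event. In either language, an event is *over* $Z$ if its free variables lie in $Z$.

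The properties of interest are those of HP. Here $I$ and $J$ range over $\mathcal I$.

- **≥1** and **≤1**: each $F(I)$ has at least one element, or at most one element, respectively.
- **coh** (coherence): if $v\in F(I)$, $I\subseteq J\subseteq v$, and $J\setminus I$ is finite, then $v\in F(J)$.
- **scoh** (strong coherence): the same, without requiring $J\setminus I$ to be finite.
- **acyc** (acyclicity): there is a total order $\prec$ on $\mathcal V$ such that $F(I)[\mathcal V_{\prec X}]=F(J)[\mathcal V_{\prec X}]$ whenever $I$ and $J$ have the same domain and differ only at $X$. Here $\mathcal V_{\prec X}=\{Y:Y\prec X\}$.

A *type* is a set $A$ of these properties containing at most one of coh and scoh. It is *coherent* if it contains one of them. There are 24 types. Let $\mathcal G^A(\mathcal S)$ be the class of GSEMs over $\mathcal S$ with the properties in $A$.

When $\mathrm{scoh}\in A$, we assume that each endogenous variable has at least two values. This rules out infinite interventions that every assignment trivially extends.

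## 3 Axioms for GSEMs

Every intervention appearing in an axiom must be allowed. The system $AX_{basic}$ consists of the following, numbered as in HP.

- **D0.** Instances of propositional tautologies.
- **D1.** $[I](X=x\Rightarrow X\ne x')$, for $x\ne x'$.
- **D2.** $[I]\bigvee_{x\in\mathcal R(X)}X=x$, for $\mathcal R(X)$ finite.
- **D4.** $[I](X=x)$, if $I(X)=x$.
- **D7.** $([I]\varphi\wedge[I](\varphi\Rightarrow\psi))\Rightarrow[I]\psi$.
- **D8.** $[I]\varphi$, for $\varphi$ a propositional tautology.
- **MP.** Modus ponens.

In $\mathcal L(\mathcal S,\mathfrak A)$, D8 covers every event that all assignments satisfy, so completeness for that language is relative to the theory of $\mathfrak A$.

The remaining axioms capture the properties of Section 2.

- **D3$^*$.** $\langle I\rangle(\vec Y=\vec y\wedge\varphi)\Rightarrow\langle I;\vec Y\gets\vec y\rangle\varphi$, for $\vec Y$ finite.
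- **D6$^*$.** $\bigvee_{i=1}^k\big(\langle I_i\rangle\varphi_i\Rightarrow\langle I_i;X_i\gets x_i\rangle\varphi_i\big)$, where $k\ge1$, the $X_i$ are distinct, and $\varphi_i$ is over $\{X_j:j\ne i\}$.
- **D6$^\circ$.** The instances of D6$^*$ in which $X_i\in\operatorname{dom}I_i$ for all $i$.
- **D10(a).** $\langle I\rangle\mathit{true}$.
- **D10(b).** $\langle I\rangle\varphi\Rightarrow[I]\varphi$.

**Definition 3.1.** The system $AX_A$ extends $AX_{basic}$ by D10(a) if $A$ contains ≥1, by D10(b) if $A$ contains ≤1, and by D3$^*$ if $A$ is coherent. If $\mathrm{acyc}\in A$, it also includes D6$^*$ when $A$ is coherent, and D6$^\circ$ otherwise.

These systems differ from HP's in three ways.

- HP's axiom D3 is D3$^*$ for a single variable. Iterating it gives D3$^*$, provided that the intermediate interventions are allowed.
- D6$^\circ$ is a variant of HP's D6⁺. As printed, D6⁺ expresses influence by two box formulas, and therefore holds in the non-acyclic model of their Example 4.6. One of the boxes must be a diamond. We also allow arbitrary events.
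- HP have the rule **D2⁺**: from $\chi\Rightarrow\bigwedge_{x\in B}[I](\psi\Rightarrow X\ne x)$ infer $\chi\Rightarrow[I]\neg\psi$. Here $B$ is a finite set containing the values of $X$ mentioned in the conclusion, and an unmentioned value if there is one. We drop this rule and use D6$^*$.

Intuitively, D6$^*$ says that intervening on the last of $X_1,\dots,X_k$ cannot rule out any possibility for the others, whether or not that variable was already set. The next example shows that D6$^\circ$ would not suffice.

**Example 3.2.** Let $X$ range over $\mathbb N$, let $Y$ be binary, and allow all interventions. Put
$$\theta(X)=\langle Y\gets0\rangle(X=0)\wedge[Y\gets1](X\ne0)\wedge\langle\emptyset\rangle(Y=1)\wedge[X\gets0](Y\ne1).$$
Its negation is propositionally equivalent to an instance of D6$^*$.

Now give $X$ an extra value $*$ that no intervention may use. Let $\emptyset$ and $Y\gets1$ have the sole outcome $(X=*,Y=1)$. Let every other $I$ have the sole outcome $\mathbf 0;I$, where $\mathbf 0$ is the all-zero assignment. This GSEM is coherent, is acyclic with $Y\prec X$, and satisfies $\theta(X)$. Hence $\neg\theta(X)$ is not provable from $AX_{basic}$, D3$^*$, D6$^\circ$, and D10. ∎

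## 4 Axiomatizing GSEMs over closed signatures

A signature is *closed* if $I\in\mathcal I$ and $J\approx I$ imply $J\in\mathcal I$. Examples arise from allowing all interventions, all finite interventions, or all finite (possibly empty) compositions of point and interval interventions in a dynamical system.

**Theorem 4.1.** *If $\mathcal S$ is closed, then for every type $A$, the system $AX_A$ is sound and complete for $\mathcal G^A(\mathcal S)$, both for $\mathcal L(\mathcal S)$ and for every language $\mathcal L(\mathcal S,\mathfrak A)$.*

Replacing coh by scoh does not change $AX_A$. This answers HP's question about strong coherence.

**Corollary 4.2.** *Over a closed signature in which every endogenous variable has at least two values, replacing coh by scoh in a type does not change the set of valid formulas.*

We can also confirm their conjecture about uncountable languages for their own system.

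**Corollary 4.3.** *Let $\mathcal S$ be closed. For each of HP's sixteen types, their system, with D6$^\circ$ in place of D6⁺, is sound and complete for the whole language $\mathcal L(\mathcal S)$.*

We sketch the proof of Theorem 4.1 here. Full proofs of all results are in Appendix A.

HP enumerate their language so as to supply a named value for each named variable in each outcome. This is where they need countability and D2⁺. We use no enumeration. A consistent formula $\theta$ determines a finite set $W$ of variables, outside which any two of its interventions either coincide or differ infinitely often.

For each of these finitely many *tails*, we read off from a maximal consistent set a finite table of outcomes on $W$. The table covers only interventions that use finitely many chosen values, although its outcomes may involve other values. The main step extends the table to all interventions on $W$ while keeping the properties in $A$.

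Finally, the variables outside $W$ receive default values, and they select which table applies. For strong coherence, we choose the defaults so that the applicable table can be recognized from the outcome. Fixing variables at their actual values then never changes the table, even if infinitely many are fixed.

## 5 Axiomatizing GSEMs over arbitrary signatures

Call a type *wild* if it is coherent and contains acyc, or if it contains both scoh and ≤1. There are ten wild types. The other fourteen are *tame*.

**Theorem 5.1.** *Let $A$ be tame and let $\mathcal S$ be any signature. If $A=\{\mathrm{coh},\ge1,\le1\}$, assume that every infinite range of an endogenous variable has cardinality at least $|\mathcal I|$. Then $AX_A$ is sound and complete for $\mathcal G^A(\mathcal S)$ for the language $\mathcal L(\mathcal S)$.*

The cardinality assumption holds automatically if $\mathcal I$ is countable or all ranges are finite.

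Call a signature *effective* if its variables, values, and allowed interventions are coded by decidable sets of natural numbers in such a way that we can

- determine whether $I(X)$ is defined, and compute it if so;
- determine whether $\mathcal R(X)$ is finite, and list it if so;
- determine whether $I\approx J$, and list the variables where they differ if so.

Over an effective signature, the theorems of $AX_A$ are recursively enumerable. By Theorem 5.1, so are the valid formulas when $A$ is tame. This characterizes the tame types.

**Theorem 5.2.** *For each wild type $A$, there is an effective signature $\mathcal S$ such that the formulas of $\mathcal L(\mathcal S)$ valid in $\mathcal G^A(\mathcal S)$ are not recursively enumerable.*

The theorems of HP's systems are also recursively enumerable over these signatures. So their Theorem 6.2 cannot hold for all signatures when coherence and acyclicity are combined, and no effective change of axioms can repair it.

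Here we have read their definition of acyclicity as applying to pairs of allowed interventions, as their Example 4.6 requires. One could instead read it as presupposing that $I;X\gets x$ is allowed whenever $I$ is. Their four coherent acyclic types are then covered by the following result.

**Proposition 5.3.** *Suppose that $\mathrm{coh},\mathrm{acyc}\in A$, and that $I;X\gets x\in\mathcal I$ for all $I\in\mathcal I$, $X\in\mathcal V$, and $x\in\mathcal R(X)$. Then the conclusion of Theorem 4.1 holds for $A$.*

Finally, the cardinality assumption in Theorem 5.1 is needed.

**Theorem 5.4.** *Let $A=\{\mathrm{coh},\ge1,\le1\}$. There is a signature with $|\mathcal I|=\aleph_1$ and a formula $\theta$ that is unsatisfiable in $\mathcal G^A$, but becomes satisfiable when $\mathcal I$ is replaced by any countable subset containing the interventions of $\theta$. In particular, $\neg\theta$ is valid but not provable in $AX_A$.*

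The obstruction applies to every sound system, for this type, whose finite derivations remain derivations when unused interventions are disallowed. Thus, without an assumption on the signature, HP's conjecture fails even for a tame type.

## A Proofs

### A.1 Preliminaries

**Soundness.** Only D6$^\circ$ and D6$^*$ need an argument. In an acyclic GSEM, let $X_i$ be the $\prec$-greatest of $X_1,\dots,X_k$, and let $v\in F(I_i)$ satisfy $\varphi_i$. Put $J=I_i;X_i\gets v(X_i)$.

For D6$^\circ$, we have $J=I_i$. For D6$^*$, the hypothesis of Theorem 4.1 or Proposition 5.3 makes $J$ allowed, and coherence gives $v\in F(J)$. In both cases, acyclicity gives an outcome of $I_i;X_i\gets x_i$ that agrees with $v$ on $\mathcal V_{\prec X_i}$. That outcome satisfies $\varphi_i$.

**Maximal consistent sets.** In each completeness proof, $\theta$ is an $AX_A$-consistent formula whose interventions are $I_1,\dots,I_n$. As in Halpern [2000], we extend $\theta$ to a maximal consistent set $\Gamma$; Zorn's lemma allows this for languages of any size. It suffices to find a model in $\mathcal G^A(\mathcal S)$ that agrees with $\Gamma$ on the subformulas $[I_a]\varphi$ of $\theta$.

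We use the next lemma without further mention.

**Lemma A.1.** *Let $I\in\mathcal I$.*

1. *If every assignment extending $I$ satisfies $\varphi$, then $[I]\varphi\in\Gamma$.*
2. *If $\langle I\rangle\varphi\in\Gamma$ and $[I]\psi\in\Gamma$, then $\langle I\rangle(\varphi\wedge\psi)\in\Gamma$.*
3. *If $\langle I\rangle\varphi\in\Gamma$ and $\varphi$ entails $\psi_1\vee\dots\vee\psi_r$, then $\langle I\rangle\psi_i\in\Gamma$ for some $i$.*

**Proof.** For (1), let $\iota$ be the conjunction of the events $X=I(X)$, for those $X\in\operatorname{dom}I$ that occur in $\varphi$. All assignments satisfy $\iota\Rightarrow\varphi$.

In $\mathcal L(\mathcal S,\mathfrak A)$, D8 then gives $[I](\iota\Rightarrow\varphi)$. In $\mathcal L(\mathcal S)$, the event $\iota\Rightarrow\varphi$ follows tautologically from finitely many of the events in D1 and D2. Indeed, consider the primitive events occurring in it, together with all primitive events for its finite-range variables. Every truth valuation of these that respects D1 and D2 is realized by an assignment. In both languages, D4, D7, and D8 now give $[I]\varphi$.

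Parts (2) and (3) follow from (1) and D7, as in any normal modal logic. ∎

**Lemma A.2.** *If $\mathrm{acyc}\in A$, there is a total order $\prec$ on $\mathcal V$ with the following property.*

> **(O)** *Suppose that $\varphi$ is over $\mathcal V_{\prec X}$, that $I;X\gets x$ is allowed, and that either $X\in\operatorname{dom}I$ or $A$ is coherent. If $\langle I\rangle\varphi\in\Gamma$, then $\langle I;X\gets x\rangle\varphi\in\Gamma$.*

**Proof.** Let $Z$ be finite and nonempty. Some $X\in Z$ satisfies the implication in (O) for all eligible $I$ and $x$ and all $\varphi$ over $Z\setminus\{X\}$. Otherwise, choosing a counterexample for each $X\in Z$ would put the negation of an instance of the acyclicity axiom in $\Gamma$. As in HP's argument for finite GSEMs, place this $X$ last and repeat with $Z\setminus\{X\}$.

Thus the set $O_Z$ of total orders on $\mathcal V$ that satisfy (O) for all $X\in Z$ and all $\varphi$ over $Z$ is nonempty. It is closed in the compact space $\{0,1\}^{\mathcal V\times\mathcal V}$, and it shrinks as $Z$ grows. Any member of $\bigcap_Z O_Z$ satisfies (O). ∎

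### A.2 Extending a table

Let $W$ be a finite set of variables, totally ordered by $\prec$. For each $X\in W$, let $N(X)\subseteq\mathcal R(X)$ be a finite nonempty set of *named* values. In this subsection, interventions have domain contained in $W$. An intervention is *named* if all its values are named.

An *$A$-table* maps each named $K$ to a set $G(K)$ of assignments to $W$ that extend $K$, subject to three conditions.

- **(T1)** Each $G(K)$ obeys whichever of ≥1 and ≤1 belong to $A$.
- **(T2)** If $A$ is coherent, $v\in G(K)$, $K\subseteq L\subseteq v$, and $L$ is named, then $v\in G(L)$.
- **(T3)** If $\mathrm{acyc}\in A$, $x\in N(X)$, and either $X\in\operatorname{dom}K$ or $A$ is coherent, then $G(K)[W_{\prec X}]\subseteq G(K;X\gets x)[W_{\prec X}]$.

**Lemma A.3.** *Every $A$-table $G$ extends to a GSEM $H$ on $W$, with all interventions allowed, that has the properties in $A$. If $\mathrm{acyc}\in A$, then $\prec$ witnesses acyclicity.*

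**Proof.** Let $K^\circ$ be the result of deleting the unnamed settings from $K$. Let $K^\flat$ be the result of replacing each unnamed value $K(X)$ by a fixed element of $N(X)$.

*Case 1: $\mathrm{acyc}\notin A$.* Put $H(K)=\{v;K: v\in G(K^\circ)\}$. (HP use such overwriting, for one value, in their soundness argument for D2⁺.) This extends $G$ and preserves (T1).

Suppose that $A$ is coherent, $v\in G(K^\circ)$, and $K\subseteq L\subseteq v;K$. Then $L\setminus K\subseteq v$, so $K^\circ\subseteq L^\circ\subseteq v$. By (T2), $v\in G(L^\circ)$. Hence $v;K=v;L\in H(L)$.

In the remaining cases $\mathrm{acyc}\in A$. If $K$ and $L$ have the same domain and differ only at $X$, applying (T3) in both directions gives
$$G(K^\flat)[W_{\prec X}]=G(L^\flat)[W_{\prec X}].\tag{1}$$

*Case 2: $A$ is not coherent.* Put $H(K)=\{v;K:v\in G(K^\flat)\}$. This extends $G$ and preserves (T1). Acyclicity follows from (1), since $K$ and $L$ agree on $W_{\prec X}$.

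In the last two cases $A$ is coherent, and we need one more fact. For named $K,L$ and an initial segment $P$ of $W$,
$$\operatorname{dom}K\subseteq\operatorname{dom}L,\quad v\in G(K),\quad L[P]\subseteq v\quad\Longrightarrow\quad v[P]\in G(L)[P].\tag{2}$$
To see this, put $K'=K\cup L[P]$. Then $K'\subseteq v$, so $v\in G(K')$ by (T2). We get $L$ from $K'$ by successively setting $X\gets L(X)$ for the variables $X\in\operatorname{dom}L\setminus P$. Each of these satisfies $P\subseteq W_{\prec X}$, so (T3) gives (2).

*Case 3: $A$ is coherent and does not contain ≤1.* Let $P(K)$ be the set of variables preceding the first variable to which $K$ gives an unnamed value, with $P(K)=W$ if $K$ is named. Put
$$H(K)=\{w\supseteq K: w[P(K)]\in G(K^\flat)[P(K)]\}.$$
This extends $G$. If $v\in G(K^\flat)$, then $v;K\in H(K)$, so ≥1 is preserved.

For coherence, let $w\in H(K)$ and $K\subseteq L\subseteq w$. Choose $v\in G(K^\flat)$ agreeing with $w$ on $P(K)$. Since $P(L)\subseteq P(K)$, we have $L^\flat[P(L)]=L[P(L)]\subseteq v$. By (2),
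$$w[P(L)]=v[P(L)]\in G(L^\flat)[P(L)],$$
so $w\in H(L)$.

For acyclicity, let $K$ and $L$ be as in (1), let $Q=W_{\prec X}$, and let $w\in H(K)$. We need a member of $H(L)$ that agrees with $w$ on $Q$. If $P(K)\subsetneq Q$, then $P(L)=P(K)$, and $w;L$ works by (1). Otherwise $Q$ is contained in both $P(K)$ and $P(L)$. By (1), some $v'\in G(L^\flat)$ agrees with $w$ on $Q$, and $v';L$ works.

*Case 4: $A$ is coherent and contains ≤1.* We extract structural equations from $G$. Suppose that $v\in G(K)$ and $v'\in G(K')$ agree on $W_{\prec X}$, and that neither $K$ nor $K'$ sets $X$. Put $L=K;K'$ and $P=W_{\prec X}\cup\{X\}$. Then $L[P]$ is contained in both $v$ and $v'$. By (2), both $v[P]$ and $v'[P]$ belong to $G(L)[P]$, which has at most one element. So $v(X)=v'(X)$.

Consequently, there are total functions $f_X$ such that $v(X)=f_X(v[W_{\prec X}])$ whenever $v\in G(K)$ and $X\notin\operatorname{dom}K$. For any intervention $K$, let $s(K)$ be the unique solution of these acyclic equations under $K$. Put $H(K)=\{s(K)\}$ if $G(K^\flat)\ne\emptyset$, and $H(K)=\emptyset$ otherwise. This extends $G$ and preserves (T1).

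By (2) with $P=\emptyset$, if $H(K)\neq\emptyset$ and $\operatorname{dom}K\subseteq\operatorname{dom}L$, then $H(L)\ne\emptyset$. Coherence follows, because $K\subseteq L\subseteq s(K)$ implies $s(L)=s(K)$. Acyclicity follows, because $s(K)[W_{\prec X}]$ depends only on $K[W_{\prec X}]$. ∎

### A.3 Closed signatures

**Proof of Theorem 4.1.** Choose a finite set $W$ containing the variables in the events of $\theta$ and, whenever $I_a\approx I_b$, all variables at which $I_a$ and $I_b$ differ. Put $Z=\mathcal V\setminus W$. Let $T_1,\dots,T_m$ be the distinct restrictions $I_a[Z]$. By the choice of $W$, we have $T_j\not\approx T_k$ for $j\ne k$.

For $X\in W$, choose a finite nonempty $N(X)\subseteq\mathcal R(X)$ containing all the values $I_a(X)$. List $W$ as $X_1\prec\dots\prec X_\ell$, using Lemma A.2 if $\mathrm{acyc}\in A$, and any order otherwise.

*Step 1: cells.* Identify events with the sets they define. These sets are closed under projection. In $\mathcal L(\mathcal S,\mathfrak A)$ this is immediate. In $\mathcal L(\mathcal S)$, we eliminate $X$ by taking the disjunction over its mentioned values and, if there is one, an unmentioned value.

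We build a cylindrical decomposition, in the style of Collins [1975]. Let $\mathcal Q_\ell$ be the finite partition of the assignments to $W$ generated by the events of $\theta$ and the events $X=x$ with $x\in N(X)$. Going downward, let $\mathcal Q_{k-1}$ be the partition of the assignments to $X_1,\dots,X_{k-1}$ generated by the projections of the cells of $\mathcal Q_k$.

Going upward, put $\mathcal P_0=\mathcal Q_0$, and let $\mathcal P_k$ consist of the nonempty sets
$$C=(C'\times\mathcal R(X_k))\cap D,\qquad C'\in\mathcal P_{k-1},\ D\in\mathcal Q_k.$$
Such a $C$ projects *onto* $C'$. This is because $C'$ lies within a cell of $\mathcal Q_{k-1}$ and meets the projection of $D$, and so is contained in that projection. We can therefore choose points $r(C)\in C$, by induction on $k$, so that $r(C)$ extends $r(C')$.

*Step 2: tables.* For named $K$, the intervention $T_j\cup K$ is allowed, since $\mathcal S$ is closed. Define
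$$G_j(K)=\{r(C):C\in\mathcal P_\ell,\ \langle T_j\cup K\rangle C\in\Gamma\}.$$
For every union $\varphi$ of cells of $\mathcal P_\ell$,
$$\langle T_j\cup K\rangle\varphi\in\Gamma\quad\text{iff}\quad\text{some member of }G_j(K)\text{ satisfies }\varphi.\tag{3}$$

Each cell of $\mathcal P_\ell$ decides every event $X=x$ with $x\in N(X)$. Hence the members of $G_j(K)$ extend $K$, and D3$^*$ gives (T2). Axioms D10(a) and D10(b) give (T1).

For (T3), let $r(C)\in G_j(K)$ and $X=X_{k+1}$, and let $C'\in\mathcal P_k$ be the projection of $C$. Then $\langle T_j\cup K\rangle C'\in\Gamma$. By (O) and (3), some $r(D)\in G_j(K;X\gets x)$ satisfies $C'$. So $D$ also projects onto $C'$, and both $r(C)$ and $r(D)$ extend $r(C')$.

Thus $G_j$ is an $A$-table. Let $H_j$ be its extension from Lemma A.3.

*Step 3: combining the tables.* We choose a default assignment $d$ to $Z$ and a map $\sigma$. If $\mathrm{scoh}\notin A$, let $d$ be arbitrary and put $\sigma(I)=I[Z]$.

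If $\mathrm{scoh}\in A$, choose pairwise disjoint infinite sets $Z_{jk}\subseteq Z$, for $j<k$, such that $T_j$ and $T_k$ differ at every variable of $Z_{jk}$. This is possible because finitely many infinite sets have pairwise disjoint infinite subsets. If exactly one of $T_j,T_k$ sets a variable $Y\in Z_{jk}$, let $d(Y)$ differ from the value it sets. Choose $d$ arbitrarily elsewhere, and put $\sigma(I)=d;I[Z]$.

In both cases $\sigma(T_j)\not\approx\sigma(T_k)$ for $j\ne k$. Let $j(I)$ be the index $j$ with $\sigma(I)\approx\sigma(T_j)$, or $1$ if there is none. Note that $I\approx J$ implies $j(I)=j(J)$. Define
$$F(I)=\{(d;I[Z])\cup w: w\in H_{j(I)}(I[W])\}.$$

If $I_a[Z]=T_j$, then $F(I_a)[W]=G_j(I_a[W])$. So $F$ satisfies $\theta$, by (3). It inherits ≥1 and ≤1 from the $H_j$.

For coherence, let $I\subseteq J\subseteq v\in F(I)$, with $J\setminus I$ finite unless $\mathrm{scoh}\in A$. Then $d;J[Z]=d;I[Z]=v[Z]$. Moreover $j(J)=j(I)$, since either $J\approx I$ or $\sigma(J)=\sigma(I)$. The coherence of $H_{j(I)}$ gives $v\in F(J)$.

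For acyclicity, order $Z$ arbitrarily and place it before $W$. Let $I$ and $J$ have the same domain and differ only at $X$, so that $j(I)=j(J)$. If $X\in W$, apply the acyclicity of $H_{j(I)}$. If $X\in Z$, then $F(J)$ is obtained from $F(I)$ by changing only the value of $X$. ∎

**Proof of Corollary 4.3.** For soundness, it remains to check D2⁺. Suppose that its premise is valid, but some model satisfies $\chi$ and has an outcome $v\in F(I)$ satisfying $\psi$. Then $v(X)\notin B$. So $v(X)$ is unmentioned, and $B$ contains an unmentioned value $b$.

Interchange these two values of $X$ in all interventions and outcomes. This preserves $\mathcal I$, since $\mathcal S$ is closed. It yields a model in the same class that satisfies $\chi\wedge\langle I\rangle(\psi\wedge X=b)$, contradicting the premise.

For completeness, by Theorem 4.1 it suffices to derive D3$^*$ and D6$^*$ when they belong to $AX_A$. The first follows by iterating D3. For the second, suppose that the negation of an instance is consistent. It implies $\langle I_i\rangle\varphi_i$ and $\neg\langle I_i;X_i\gets x_i\rangle\varphi_i$ for all $i$.

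As HP observe, D2⁺ ensures that a consistent formula implying $\langle I\rangle\psi$ is consistent with $\langle I\rangle(\psi\wedge X=c)$ for some $c$. Applying this $k$ times and using D3, we can consistently add formulas $\langle I_i;X_i\gets c_i\rangle\varphi_i$ for all $i$. This contradicts D6$^\circ$. ∎

### A.4 Arbitrary signatures

**Proof of Theorem 5.1.** Put $N(X)=\mathcal R(X)$ if this range is finite. Otherwise let $N(X)$ be the finite set of values of $X$ appearing in the events and interventions of $\theta$, and fix a value $*_X\in\mathcal R(X)\setminus N(X)$. Call the values in $N(X)$ *named*, and likewise the interventions that use only named values. Each $I_a$ is named.

Let $\Omega$ be the set of assignments that give each $X$ either a named value or $*_X$. It is a product of finite sets, and so is compact. For $v\in\Omega$ and finite $Z\subseteq\mathcal V$, let $\delta(v,Z)$ be the event saying, for each $X\in Z$, that $X=v(X)$ if $v(X)$ is named, and that $X\notin N(X)$ otherwise. For fixed $Z$, these events form a finite partition. Define the closed set
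$$G(I)=\{v\in\Omega:\langle I\rangle\delta(v,Z)\in\Gamma\text{ for all finite }Z\}.$$
We claim that
$$\langle I\rangle\delta(v,Z)\in\Gamma\quad\text{iff}\quad v[Z]\in G(I)[Z].\tag{4}$$
Right to left is immediate. For the converse, consider, for each finite $Z'\supseteq Z$, the set of $w\in\Omega$ with $w[Z]=v[Z]$ and $\langle I\rangle\delta(w,Z')\in\Gamma$. These sets are closed and nonempty, and they shrink as $Z'$ grows. Any point in their intersection belongs to $G(I)$.

By (4), if $\varphi$ is an event of $\theta$, then $[I]\varphi\in\Gamma$ iff all members of $G(I)$ satisfy $\varphi$. Also, $G(I)$ obeys whichever of ≥1 and ≤1 belong to $A$. If $I$ is named, the members of $G(I)$ extend $I$. Finally, if $A$ is coherent, D3$^*$ gives, for named $I,J\in\mathcal I$,
$$v\in G(I),\quad I\subseteq J\subseteq v,\quad J\setminus I\text{ finite}\quad\Longrightarrow\quad v\in G(J).\tag{5}$$

*Case 1: $A$ is not coherent.* Put $F(I)=\{v;I:v\in G(I)\}$. Then $F(I_a)=G(I_a)$, and only acyclicity needs checking.

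Suppose that $\mathrm{acyc}\in A$, and let $I,J$ have the same domain and differ only at $X$. By (O) and (4), $G(I)[Z]=G(J)[Z]$ for all finite $Z\subseteq\mathcal V_{\prec X}$. The sets $G(I)[\mathcal V_{\prec X}]$ and $G(J)[\mathcal V_{\prec X}]$ are compact and have the same finite projections, so they are equal. Since $I$ and $J$ agree on $\mathcal V_{\prec X}$, the same equality holds for $F$.

In the other cases $A$ is coherent, so $\mathrm{acyc}\notin A$. Write $I\sqsubseteq J$ if $I\subseteq J$ and either $J\setminus I$ is finite or $\mathrm{scoh}\in A$.

*Case 2: $A$ does not contain ≤1.* Let $\beta_a$ be the conjunction of the events $\varphi$ such that $[I_a]\varphi$ is a subformula of $\theta$ and belongs to $\Gamma$. Put
$$F(J)=\{v\supseteq J: v\text{ satisfies }\beta_a\text{ whenever }J\sqsubseteq I_a\subseteq v\}.$$
Since $\sqsubseteq$ is transitive, $F$ has the required form of coherence. It also satisfies $[I_a]\beta_a$. To obtain $\theta$ and, when required, ≥1, it suffices to show that $\langle J\rangle\psi\in\Gamma$ implies that some $v\in F(J)$ satisfies $\psi$.

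Let $E$ be the set of $a$ such that $J\subseteq I_a$ and $I_a\setminus J$ is finite. For $a\in E$, let $\iota_a$ be the event asserting the settings in $I_a\setminus J$. By D3$^*$, $[J](\iota_a\Rightarrow\beta_a)\in\Gamma$. Hence $\langle J\rangle\psi'\in\Gamma$, where
$$\psi'=\psi\wedge\bigwedge_{a\in E}(\iota_a\Rightarrow\beta_a).$$
So some $v\supseteq J$ satisfies $\psi'$. If $\mathrm{coh}\in A$, then $v\in F(J)$.

If $\mathrm{scoh}\in A$, consider the indices $a\notin E$ with $J\subseteq I_a$. For these, choose distinct variables $Y_a\in\operatorname{dom}I_a\setminus\operatorname{dom}J$ that do not occur in $\psi'$. Modify $v$ so that $v(Y_a)\ne I_a(Y_a)$. The result still satisfies $\psi'$, and it belongs to $F(J)$.

*Case 3: $A$ contains ≤1.* Then $\mathrm{coh}\in A$, by tameness. Let $O$ be the union of the sets $G(I)$, taken over all named $I\in\mathcal I$ if $A$ contains ≥1, and over $I_1,\dots,I_n$ otherwise. In the first situation $|O|\le|\mathcal I|$, and in the second $O$ is finite. So for each $X$ with infinite range there is an injection $c_X:O\to\mathcal R(X)\setminus N(X)$.

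For $g\in O$, obtain $\hat g$ by replacing each $*_X$ by $c_X(g)$. Then $g$ and $\hat g$ satisfy the same events of $\theta$ and extend the same named interventions. It suffices to find a model of type $A$ with $F(I_a)=\{\hat g:g\in G(I_a)\}$.

Suppose first that $A$ does not contain ≥1. Put
$$F(J)=\{\hat g: g\in G(I_a)\text{ and }I_a\sqsubseteq J\subseteq\hat g\text{ for some }a\}.$$
This is coherent. If $J$ is named and $\hat g\in F(J)$, then $g\in G(J)$ by (5). Thus $|F(J)|\le1$ for named $J$, and $F(I_a)$ is as required. If $J$ gives some $X$ an unnamed value and $\hat g,\hat h\in F(J)$, then $c_X(g)=J(X)=c_X(h)$, so $g=h$.

Now suppose that $A$ contains ≥1. Well-order $O$. Say that $g$ *owns* the setting $X\gets c_X(g)$, and let the least element of $O$ own all other unnamed settings. For named $J$, let $g_J$ be the sole member of $G(J)$. For other $J$, let $g_J$ be the least owner of an unnamed setting in $J$. Put $F(J)=\{\hat g_J;J\}$.

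Only coherence needs checking. Let $g=g_J$ and $J\sqsubseteq J'\subseteq\hat g;J$. Every setting in $J'\setminus J$ agrees with $\hat g$, so it is named or owned by $g$. If $J'$ is named, (5) gives $g_{J'}=g$. If not, the owners appearing in $J'$ are $g$ and those appearing in $J$, so again $g_{J'}=g$. Hence $F(J')=F(J)$. ∎

**Proof of Theorem 5.2.** Fix an effective enumeration of Turing machines, run on empty input. We construct formulas $\theta_e$ that are satisfiable in $\mathcal G^A$ iff machine $e$ halts. Then $\neg\theta_e$ is valid iff machine $e$ does not halt, which proves the theorem.

*Coherent acyclic types.* Take a binary variable $Y$ and variables $X_e$, for $e\in\mathbb N$, with range $\mathbb N$. Allow $\emptyset$, $Y\gets0$, and $Y\gets1$. Allow $X_e\gets n$ if $n=0$ or machine $e$ has not halted within $n$ steps. This signature is effective. All its interventions are finite, so coh and scoh coincide. Let $\theta_e$ be the formula $\theta(X_e)$ of Example 3.2.

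Suppose that machine $e$ never halts and that a coherent acyclic model satisfies $\theta_e$. The first two conjuncts force $Y\prec X_e$. The third gives $v\in F(\emptyset)$ with $v(Y)=1$. The intervention $X_e\gets v(X_e)$ is allowed, so it has $v$ as an outcome. By acyclicity, $X_e\gets0$ has an outcome with $Y=1$, contradicting the fourth conjunct.

Suppose that machine $e$ halts, and choose $n$ such that $X_e\gets n$ is not allowed. Let $v$ have $Y=1$, $X_e=n$, and all other variables $0$. Put $F(I)=\{\mathbf 0;I\}$ if $I$ is $Y\gets0$ or sets $X_e$, and $F(I)=\{v;I\}$ otherwise. This model has unique outcomes and satisfies $\theta_e$. It is acyclic for any order with $Y$ first. It is coherent because only $\emptyset$ has proper allowed extensions, and each allowed $J\subseteq v$ has outcome $v$.

*The other two wild types.* These contain scoh and ≤1, but not acyc. Take binary variables $S_{e,1},S_{e,2},S_{e,3}$ and $C_n$, for $e,n\in\mathbb N$, and a variable $Y$ with range $\{1,2,3\}$. For each $e$, allow

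- the interventions $I_{e,s}=(S_{e,s}\gets0)$;
- $I_{e,s};I_{e,t};C_n\gets b$, where $s<t$ and $(s,t,b)\ne(1,2,0)$, provided that machine $e$ has not halted within $n$ steps;
- the intervention $J_e$ that sets $S_{e,1}$, $S_{e,2}$, and every $C_n$ to $0$.

This signature is effective. Put
$$\theta_e=\bigwedge_{s=1}^3\langle I_{e,s}\rangle(Y=s\wedge S_{e,1}=0\wedge S_{e,2}=0\wedge S_{e,3}=0).$$

Suppose that machine $e$ never halts, and let $v_1,v_2,v_3$ witness $\theta_e$ in a model of type $A$. They are distinct. For each $n$, there are $s<t$ and $b$ with $v_s(C_n)=v_t(C_n)=b$. Unless $(s,t,b)=(1,2,0)$, both $v_s$ and $v_t$ are outcomes of $I_{e,s};I_{e,t};C_n\gets b$, contradicting ≤1. So $v_1(C_n)=v_2(C_n)=0$ for all $n$. Strong coherence puts both $v_1$ and $v_2$ in $F(J_e)$, again contradicting ≤1.

Suppose that machine $e$ halts, and let $m$ be least such that it halts within $m$ steps. Let $v_s$ have $Y=s$, all the $S$-variables $0$, and $C_n=0$ exactly when $s\le2$ and $n<m$. No allowed $J$ satisfies $I_{e,s}\subseteq J\subseteq v_s$ for two values of $s$. Put $F(J)=\{v_s\}$ if $I_{e,s}\subseteq J\subseteq v_s$. Otherwise put $F(J)=\{d;J\}$, for a fixed assignment $d$.

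This model has unique outcomes and satisfies $\theta_e$. Only the interventions $I_{e',s}$ have proper allowed extensions. Strong coherence holds for them by the first clause if $e'=e$, and by the second if $e'\ne e$. ∎

**Proof of Proposition 5.3.** Follow the proof of Theorem 4.1, putting $G_j(K)=\emptyset$ when $T_j\cup K\notin\mathcal I$. If $T_j\cup K$ is allowed and $\operatorname{dom}K\subseteq\operatorname{dom}L\subseteq W$, then $T_j\cup L$ is allowed. So $G_j$ is a table for $A\setminus\{\ge1\}$, and we are done unless $A$ contains ≥1.

If $A$ contains both ≥1 and ≤1, use $H_j(K)=\{s(K)\}$ for all $K$ in Case 4 of Lemma A.3. This agrees with $G_j$ at every named $K$ for which $T_j\cup K$ is allowed, which suffices.

If $A$ contains ≥1 but not ≤1, call $I\in\mathcal I$ *relevant* if, for some $j$, we have $I[Z]\approx T_j$ and $\operatorname{dom}I[Z]\subseteq\operatorname{dom}T_j$. In that case $T_j\cup I[W]$ arises from $I$ by setting finitely many variables, so it is allowed. Hence $G_j(I[W]^\flat)\ne\emptyset$, and $F(I)\ne\emptyset$. Each $I_a$ is relevant.

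For irrelevant $I$, redefine $F(I)$ to be the set of all assignments extending $I$. Coherence persists: if $I\subseteq J$, $J\setminus I$ is finite, and $J$ is relevant, then $I$ is relevant. Acyclicity persists: two interventions with the same domain that differ at one variable are both relevant or both irrelevant. ∎

**Proof of Theorem 5.4.** Let $\Lambda$ be a set of size $\aleph_1$ disjoint from $\{1,2,3,4\}$. The variables are

- $S_p$, with range $\{0\}$, for $p\in\{1,2,3,4\}\cup\Lambda$;
- binary variables $C_\alpha$, for $\alpha\in\Lambda$;
- $Y$, with range $\{1,2,3,4\}$, and $X$, with range $\mathbb N$.

Write $I_p$ for $S_p\gets0$, and $(p,q,V,y)$ for $I_p;I_q;V\gets y$. Allow every $I_p$. For distinct $\alpha,\beta\in\Lambda$, $s\in\{1,2\}$, and $t\in\{3,4\}$, also allow

1. $(s,t,C_\alpha,0)$, $(s,t,C_\alpha,1)$, and $(1,2,C_\alpha,1)$;
2. $(\alpha,s,C_\alpha,0)$ and $(\alpha,t,C_\beta,1)$;
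3. $(\alpha,\beta,X,n)$, for all $n\in\mathbb N$.

Let $\theta=\bigwedge_{p=1}^4[I_p](Y=p)$. Suppose that a model of type $A$ satisfies $\theta$, and let $v_p$ be the outcome of $I_p$. Every assignment extends every $I_q$. So if $(p,q,V,y)$ is allowed and $v_p(V)=v_q(V)=y$, then coherence and uniqueness give $v_p=v_q$.

The assignments $v_1,\dots,v_4$ are distinct. The first group of interventions therefore forces $v_1(C_\alpha)=v_2(C_\alpha)=0$ and $v_3(C_\alpha)=v_4(C_\alpha)=1$. By the second group, $v_\alpha(C_\alpha)=0$ would give $v_1=v_\alpha=v_2$, so $v_\alpha(C_\alpha)=1$. Similarly, $v_\alpha(C_\beta)=0$ for $\beta\ne\alpha$. Thus the $v_\alpha$ are distinct. By the third group, $\alpha\mapsto v_\alpha(X)$ is an injection of $\Lambda$ into $\mathbb N$, which is impossible.

Now allow only a countable set $\mathcal I_0\subseteq\mathcal I$ containing $I_1,\dots,I_4$. Define assignments $v_p$ with the values of $Y$ and of the $C_\alpha$ forced above. Choose the values $v_\alpha(X)$ to be distinct for the countably many $\alpha$ such that $S_\alpha$ is set by a member of $\mathcal I_0$. Choose all other values arbitrarily.

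No $(p,q,V,y)\in\mathcal I_0$ is contained in both $v_p$ and $v_q$. Give it whichever of these contains it as its outcome, or any extension if neither does. Give $I_p$ the outcome $v_p$. The only proper inclusions in $\mathcal I_0$ start from some $I_p$, so this is a model of $\theta$ of type $A$.

A derivation of $\neg\theta$ in $AX_A$ would mention finitely many interventions. It would thus be a derivation over some such $\mathcal I_0$, contradicting soundness. ∎
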